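# The Price of Sparsening in the Hitting Set Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a hypergraph whose edges have at most $l$ vertices, and let Opt be the size of a smallest hitting set. LP-based algorithms for the hitting set problem often start by deleting the vertices of LP value zero. In graphs this sparsening is harmless by the theorem of Nemhauser and Trotter. We ask what it costs in hypergraphs, and whether another deletion rule costs less. For every $l\ge2$ we show that the support of an optimal LP solution, which has at most $l\cdot\mathrm{Opt}$ vertices, contains a hitting set of size at most $(l-1)\mathrm{Opt}$, and that this factor is tight. This improves the ratio $l-1+\frac1l$ of the linear-vertex lossy kernel of Fomin et al. (2023). Our main result is a matching lower bound under the unique games conjecture. For constants $l\ge3$, $\epsilon>0$ and $c\ge1$, no polynomial-time algorithm finds a set of at most $c\cdot\mathrm{Opt}$ vertices that contains a hitting set of size at most $(l-1-\epsilon)\mathrm{Opt}$, unless $\mathcal P=\mathcal{NP}$. Under these assumptions, LP sparsening is optimal among all deletion rules of linear size, both in the number of vertices kept and in the loss.

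**Keywords:** Hitting set, linear programming, sparsening, quasi-regularisable hypergraphs, lossy kernels, unique games.

## 1 Introduction

The hitting set problem asks for a smallest set of vertices meeting every edge of a hypergraph $\mathcal H=(V,\mathcal E)$. We write Opt for its size, $\mathrm{Opt}^*$ for the optimum of the LP relaxation, and $l$ for an upper bound on the edge size. Ratio $l$ is easy to achieve. For constant $l$, Khot and Regev [13] showed that it cannot be improved under the unique games conjecture (UGC) [11].

El Ouali, Fohlin and Srivastav [6] obtained ratios below $l$ for several classes of hypergraphs, among them quasi-regularisable ones. Before rounding, their algorithm removes every vertex of LP value zero, a step they call *sparsening*. Their analysis measures the output against $\mathrm{Opt}^*$, which this step leaves unchanged. The integral optimum, however, may increase. This suggests the following question.

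*How much of the integral optimum is lost by sparsening, and can an efficient rule that keeps $O(\mathrm{Opt})$ vertices lose less?*

We call $K\subseteq V$ an **$(\alpha,c)$-sparsening** if $|K|\le c\cdot\mathrm{Opt}$ and $K$ contains a hitting set of size at most $\alpha\cdot\mathrm{Opt}$. An algorithm has to find only $K$, not the hitting set inside it. Rules that also commit some vertices to the solution are included: let $K$ consist of the committed and the undecided vertices.

The following is known. For graphs, Nemhauser and Trotter [18] proved that the support of an optimal LP solution is a $(1,2)$-sparsening. In hypergraphs the support has at most $l\cdot\mathrm{Opt}^*$ vertices (see Füredi [9] and [6, Lemma 3]), so it is an $(l,l)$-sparsening. Fomin, Le, Lokshtanov, Saurabh, Thomassé and Zehavi [8] repeatedly commit the vertices of value at least $\frac1{l-1}$ and solve the LP again. Their lossy kernel, in the sense of [16], gives an $(l-1+\frac1l,\,l)$-sparsening. To our knowledge this is the best previous bound. Cai [4] observed that quasi-regularisable 3-uniform hypergraphs already have linearly many vertices.

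Exact kernels are known only with superlinearly many vertices. For solution size $k$, Abu-Khzam [1] keeps $O(k^{l-1})$ vertices. The recent randomised kernel of Sheng and Xiao [20] has $O(k\log^3k)$ vertices, but it re-encodes the instance through a CNF formula and does not select a subset of $V$. The lower bound of Dell and van Melkebeek [5] counts bits and does not exclude linearly many vertices. The complementary task of detecting vertices that lie in all good solutions is studied in [10]. We know of no earlier lower bound on the loss of a sparsening.

**Our Results.** In Section 4 we prove that, for every $l\ge2$, the support $K$ of any optimal LP solution contains a hitting set of size at most
$$\mathrm{Opt}+(l-2)\,\mathrm{Opt}^*\le(l-1)\,\mathrm{Opt}.$$
For $l=2$ this is the bound of Nemhauser and Trotter. For $l=3$ it lowers the ratio of [8] from $\frac73$ to $2$, with the same number of vertices and a single LP. The sparsened hypergraph is always quasi-regularisable. We also give $l$-uniform hypergraphs on which the ratio tends to $l-1$.

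In Section 5 we assume the UGC and $\mathcal P\ne\mathcal{NP}$. We show that for constants $l\ge3$, $\epsilon>0$ and $c\geq1$, no polynomial-time algorithm finds an $(l-1-\epsilon,c)$-sparsening, even if it may output a list of candidates. Under these assumptions an $(\alpha,c)$-sparsening can therefore be found in polynomial time if and only if $\alpha\ge l-1$ and $c\ge l$. A proof of the UGC has been announced in [19]. We do not use it and keep the conjecture as a hypothesis.

The lower bound does not follow directly from the hardness of approximation. A good sparsening always exists, namely an optimal hitting set, and there is no evident way to test whether a given $K$ is good. We construct instances in which every good sparsening reveals a labelling of a unique game.

Section 2 collects notation and tools, and Section 3 states the algorithm. Sections 4 and 5 contain the upper and the lower bound. Section 6 lists open questions.

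## 2 Preliminaries and Definitions

**Hypergraph Notions.** Our hypergraphs have at least one edge and no empty edge. A hypergraph is *$l$-uniform* if all edges have exactly $l$ vertices. For a hitting set $K$, the *trace* $\mathcal H_K$ has vertex set $K$ and edges $E\cap K$ for $E\in\mathcal E$. We denote by $\mathrm{Opt}(K)$ the smallest size of a hitting set contained in $K$. Following Berge [3], a hypergraph is *quasi-regularisable* if its edges can be given non-negative integer multiplicities so that all vertices have the same positive degree.

**Unique Games.** A unique game consists of a bipartite multigraph $(U,W,F)$ without isolated vertices, a label set $[R]=\{1,\dots,R\}$, and a permutation $\pi_e$ of $[R]$ for each $e\in F$. We call the elements of $F$ *constraints*. A labelling $\phi:U\cup W\to[R]$ satisfies $e=uw$, where $u\in U$ and $w\in W$, if $\pi_e(\phi(u))=\phi(w)$. We use the following standard form of the UGC.

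**Theorem 1 ([13, Section 3]).** *Assume the UGC. For all $\zeta,\gamma>0$ there is an $R$ such that it is $\mathcal{NP}$-hard to distinguish the following two cases, for unique games with label set $[R]$ in which all vertices of $W$ have the same degree.*

- *YES: there are $W'\subseteq W$ with $|W'|\ge(1-\zeta)|W|$ and a labelling that satisfies all constraints incident to $W'$.*
- *NO: every labelling satisfies at most $\gamma|F|$ constraints.*

**Influences.** For $p\in(0,1)$, let $\mu_p$ be the product measure on $\{0,1\}^R$ in which each coordinate is 1 with probability $p$. We also regard it as a measure on subsets of $[R]$. Let $\hat f(Z)$, $Z\subseteq[R]$, be the coefficients of $f:\{0,1\}^R\to\mathbb R$ in the orthonormal Fourier basis of $\mu_p$. For $\rho\in(0,1)$ put
$$\mathrm{Inf}^\rho_i(f):=\sum_{Z\ni i}\rho^{2|Z|}\hat f(Z)^2 .$$
This is the influence of coordinate $i$ on $T_\rho f$, where $T_\rho$ is the noise operator.

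**Lemma 1.** *Let $f:\{0,1\}^R\to[0,1]$.*

(i) *$\mathrm{Inf}^\rho_i$ is a convex functional, and $\mathrm{Inf}^\rho_i(f)\le1$.*

(ii) *$\sum_i\mathrm{Inf}^\rho_i(f)\le 1/(1-\rho^2)$.*

(iii) *Let $g$ arise from $f$ by averaging over the coordinates in $A\subseteq[R]$. Then $\mathrm{Inf}^\rho_i(g)=0$ for $i\in A$, and $\mathrm{Inf}^\rho_i(g)\le\mathrm{Inf}^\rho_i(f)$ for all $i$.*

**Proof.** The functional is a non-negative quadratic form, and $\sum_Z\hat f(Z)^2\le1$. This gives (i), and also (ii), because $t\rho^{2t}\le\sum_{j<t}\rho^{2j}$ for every integer $t\ge0$. Averaging over $A$ deletes the coefficients with $Z\cap A\ne\emptyset$ and keeps the others, which gives (iii). □

We need one special case of Mossel's Gaussian bounds.

**Theorem 2 (see [17]).** *Let $r\ge2$ and $\delta\in(0,1)$. Let $\nu$ be a distribution on $\{0,1\}^r$ whose support consists of all non-zero vectors and in which each coordinate is 1 with probability $p$. There are $\rho,\theta\in(0,1)$, depending only on $\nu$ and $\delta$, such that the following holds for all $R$.*

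*If $g:\{0,1\}^R\to[0,1]$ satisfies $\mathbb E_{\mu_p}(g)\ge\delta$ and $\mathrm{Inf}^\rho_i(g)\le\theta$ for all $i$, then*
$$\mathbb E\Big(\prod_{j=1}^r g(b^j)\Big)>0,$$
*where the vectors $(b^1_i,\dots,b^r_i)$, $i\in[R]$, are drawn independently from $\nu$.*

This statement is obtained from [17] as follows. For any split of the $r$ coordinates into two non-empty groups, the support of $\nu$ forms a complete bipartite graph minus one edge, which is connected. By [17, Lemma 2.9], all correlations occurring in [17, Theorem 1.14] are below 1. Hence the Gaussian lower bound in that theorem, for functions of mean at least $\delta$, is at least some constant $3\kappa>0$. By [17, Lemma 6.2], there is a $\rho$ such that replacing $g$ by $T_\rho g$ changes the expected product by at most $\kappa$. Theorem 1.14 of [17], applied to $T_\rho g$ with error $\kappa$, then supplies $\theta$.

## 3 The Sparsening Algorithm

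We work with the LP relaxation of the hitting set problem and its dual:
$$\text{(LP)}\qquad\min\sum_{v\in V}x_v,\qquad\sum_{v\in E}x_v\ge1\ \text{ for all }E\in\mathcal E,\qquad x\ge0,$$
$$\text{(D)}\qquad\max\sum_{E\in\mathcal E}y_E,\qquad\sum_{E\ni v}y_E\le1\ \text{ for all }v\in V,\qquad y\ge0.$$

> **Algorithm 1.** SP-$\mathcal H$
>
> *Input:* A hypergraph $\mathcal H=(V,\mathcal E)$ with edges of size at most $l$, where $l\ge2$.
>
> *Output:* Sets $B\subseteq K\subseteq V$.
>
> 1. Compute an optimal solution $x^*$ of (LP).
> 2. (Sparsening) Set $K:=\{v\in V\mid x^*_v>0\}$.
> 3. (Committing) Set $B:=\{v\in V\mid x^*_v\ge\frac1{l-1}\}$.
> 4. Return $K$ and $B$.

Step 2 is the sparsening of [6]. The threshold in Step 3 is the one used in [8], and ideas of this kind go back to Krivelevich [14]. The new part is the analysis, which compares the two integral solutions edge by edge on the support of the dual solution.

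## 4 Analysis of the Algorithm SP-$\mathcal H$

Fix a rational optimal solution $y^*$ of (D).

**Lemma 2.**

(i) *For every $X\subseteq V$ we have $\sum_E y^*_E|E\cap X|\le|X|$, with equality if $X\subseteq K$.*

(ii) *Every edge that misses $B$ is contained in $K$.*

(iii) *If $y^*_E>0$, $E\subseteq K$ and $|E|=l$, then $|E\cap B|\le l-2$.*

**Proof.** (i) Sum the constraints of (D) over $v\in X$. By complementary slackness they are equalities for $v\in K$.

(ii) If $E$ misses $B$ and $|E\cap K|\le l-1$, then $\sum_{v\in E}x^*_v<1$, which is impossible. So $|E\cap K|=l$, and hence $E\subseteq K$.

(iii) Complementary slackness gives $\sum_{v\in E}x^*_v=1$. If $l-1$ vertices of $E$ were in $B$, their values would already sum to at least 1. The remaining vertex has positive value, a contradiction. □

### 4.1 Hypergraphs with Edges of Size at Most $l$

**Theorem 3.** *Let $\mathcal H$ have edges of size at most $l$, where $l\ge2$, and let $K$ and $B$ be returned by SP-$\mathcal H$. Then $|K|\le l\cdot\mathrm{Opt}^*$, and $\mathcal H_K$ is quasi-regularisable. For every hitting set $C$, the set $S:=B\cup(C\cap K)$ is a hitting set with*
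$$|S|\le|C|+(l-2)\,\mathrm{Opt}^*.\tag{1}$$
*In particular, $K$ is an $(l-1,l)$-sparsening.*

**Proof.** Lemma 2(i) with $X=K$ gives $|K|\le l\sum_Ey^*_E=l\cdot\mathrm{Opt}^*$. Multiplying $y^*$ by a common denominator gives edge multiplicities under which all vertices of $K$ have the same positive degree. So $\mathcal H_K$ is quasi-regularisable.

An edge that misses $B$ lies in $K$ by Lemma 2(ii), so it meets $C\cap K$. Hence $S$ is a hitting set. We claim that every edge $E$ with $y_E^*>0$ satisfies
$$|E\cap S|\le|E\cap C|+l-2.\tag{2}$$

*Case 1:* $|E\cap S|\le l-1$. Then (2) holds because $|E\cap C|\ge1$.

*Case 2:* $|E\cap S|=l$. Then $E\subseteq S\subseteq K$. By Lemma 2(iii), at least two vertices of $E$ lie outside $B$. They belong to $C$, and (2) follows.

Since $S\subseteq K$, Lemma 2(i) and (2) yield
$$|S|=\sum_Ey^*_E|E\cap S|\le\sum_Ey^*_E|E\cap C|+(l-2)\sum_Ey^*_E\le|C|+(l-2)\,\mathrm{Opt}^*.$$
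For the last assertion, take $C$ optimal and use $\mathrm{Opt}^*\le\mathrm{Opt}$. □

**Corollary 1.** *Let $\mathcal H'$ have vertex set $K\setminus B$ and the edges of $\mathcal H$ that miss $B$. Then $\mathcal H'$ has at most $l\cdot\mathrm{Opt}^*$ vertices. If $C'$ is a $\beta$-approximate hitting set of $\mathcal H'$, then $B\cup C'$ is a $\beta(l-1)$-approximate hitting set of $\mathcal H$.*

**Proof.** Let $C$ be optimal for $\mathcal H$ and let $S$ be as in Theorem 3. The set $S\setminus B$ hits all edges of $\mathcal H'$. Therefore $|B\cup C'|\le|B|+\beta|S\setminus B|\le\beta|S|\le\beta(l-1)\mathrm{Opt}$. □

**Remark 1.** For constant $l$, Corollary 1 is an $(l-1)$-approximate kernel with $l\cdot\mathrm{Opt}^*$ vertices. It improves the ratio $l-1+\frac1l$ of [8] for every $l\geq3$. The set $B$ contains all vertices of LP value 1, so the bound (1) also covers the step of [6] that commits these vertices.

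### 4.2 $l$-Uniform Hypergraphs Attaining the Bound

**Theorem 4.** *For all $l\ge3$ and $t\ge2$ there is an $l$-uniform hypergraph with $\mathrm{Opt}^*=t$ and $\mathrm{Opt}\le t+1$, in which the support $K$ of every optimal solution of (LP) satisfies $\mathrm{Opt}(K)\ge(l-1)t-(l-2)$.*

**Proof.** Put $r:=l-1$. Take sets $X_1\subseteq X$ with $|X_1|=t$ and $|X|=rt$, and a further vertex $z$. Each $r$-subset $Q$ of $X$ gives one edge. If $Q\cap X_1=\emptyset$, the edge is $Q\cup\{z\}$. Otherwise it is $Q\cup\{z_Q\}$, where $z_Q$ is a new vertex.

The set $X_1\cup\{z\}$ is a hitting set, so $\mathrm{Opt}\le t+1$. Giving value $\frac1r$ to each vertex of $X$ shows that $\mathrm{Opt}^*\le t$.

Let $v$ be a vertex outside $X$. Partition $X$ into $t$ blocks of size $r$, each containing one vertex of $X_1$. If $v=z_Q$, we can ensure that $Q$ is not a block by exchanging two vertices of $X_1$. The $t$ edges belonging to the blocks are then pairwise disjoint and avoid $v$. So every feasible $x$ has value at least $t+x_v$.

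It follows that $\mathrm{Opt}^*=t$ and $K\subseteq X$. A hitting set inside $X$ meets every $r$-subset of $X$, and so has at least $rt-r+1$ vertices. □

In this example the loss comes from the single vertex $z$, which a better rule could easily keep. In the next section we hide the important vertices among many others.

## 5 Hardness of Sparsening

**Theorem 5.** *Assume the UGC, and let $l\ge3$, $\epsilon>0$ and $c\ge1$ be constants. Suppose that a polynomial-time algorithm outputs, for every $l$-uniform hypergraph, a list of vertex sets of which at least one is an $(l-1-\epsilon,c)$-sparsening. Then $\mathcal P=\mathcal{NP}$. If the algorithm is randomised and succeeds with probability at least $\frac12$, then $\mathcal{NP}=\mathcal{RP}$.*

Our hypergraph has *inner* and *outer* vertices. The inner vertices form biased long codes as in [13]. We analyse them with Mossel's theorem, as in [15], and with the influence decoding of [12]. The outer vertices are indexed by sets of free coordinates, which is reminiscent of the tests of Bansal and Khot [2] and the test vertices of Svensson [21]. That partial information about a solution can be hard to obtain is the theme of [7].

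The specific difficulty here is that the decoder sees only $K$, and $K$ may contain all inner vertices. The labels must therefore be read from the outer vertices that were kept.

### 5.1 The Construction

We may assume that $\epsilon<1$ and that $c$ is an integer. Put $r:=l-1$ and fix a rational $\delta$ with $0<\delta\le\frac{\epsilon}{r(3r+5)}$. Then
$$\tfrac1r+3\delta\le1\qquad\text{and}\qquad(r-\epsilon)\big(\tfrac1r+3\delta\big)\le1-5\delta.\tag{3}$$

Let $\nu$ choose a uniformly random unit vector of $\{0,1\}^r$ with probability $1-\delta$, and a uniformly random non-zero vector with probability $\delta$. Each coordinate is 1 with the same rational probability $p\le\frac1r+\delta$. Take $\rho$ and $\theta$ from Theorem 2, with $\theta$ rational, and set
$$q:=\frac{\delta^2}{2c},\qquad s:=\Big\lceil\frac1{\theta(1-\rho^2)}\Big\rceil,\qquad M:=s\,q^{-s},\qquad\gamma:=\frac{\delta\theta}{4sM},\qquad\zeta:=\delta.$$
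None of these constants depends on $R$. Now take $R$ and a unique game as in Theorem 1. For $u\in U$ let $\sigma(u):=\deg(u)/|F|$, so that $\sigma$ is a probability distribution on $U$.

We define two kinds of weighted *points*.

- An *inner point* is a pair $(w,a)$ with $w\in W$ and $a\in\{0,1\}^R$. Its weight is $\mu_p(a)/|W|$.
- An *outer point* is a pair $(u,A)$ with $u\in U$ and $A\subseteq[R]$. Its weight is $\frac\delta q\,\sigma(u)\,\mu_q(A)$.

The inner points have total weight 1.

Choose $u\in U$, a set $A\subseteq[R]$, constraints $e_j=uw_j$ and strings $a^j\in\{0,1\}^R$ for $j\in[r]$, with repetitions allowed. We call the tuple $\big((u,A),(w_1,a^1),\dots,(w_r,a^r)\big)$ *admissible* if
$$\text{for every }i\in[R]\setminus A\text{ there is a }j\in[r]\text{ with }a^j_{\pi_{e_j}(i)}=1.\tag{4}$$

Let $N\ge r2^R|W|/\delta$ be a polynomially bounded integer such that $N$ times each weight is an integer. Such an $N$ exists because $p$, $q$, $\delta$ and $R$ are constants. A point of weight $\omega$ is replaced by $\omega N$ vertices, its *copies*, and these vertices form $V$. For each admissible tuple, every choice of $l$ distinct vertices, one copy of each entry of the tuple, is an edge. The resulting hypergraph $\mathcal H$ is $l$-uniform and can be built in polynomial time.

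**Lemma 3.** *In the YES case, $\mathrm{Opt}\le(\frac1r+3\delta)N$.*

**Proof.** Let $\phi$ and $W'$ be as in Theorem 1. Take all copies of the following points:

- the inner points $(w,a)$ with $w\notin W'$ or $a_{\phi(w)}=1$;
- the outer points $(u,A)$ with $\phi(u)\in A$.

Their total weight is at most $\zeta+p+\frac\delta q\cdot q\le\frac1r+3\delta$.

Consider an admissible tuple. If $\phi(u)\in A$ or some $w_j\notin W'$, then one of its points has been taken. Otherwise $\pi_{e_j}(\phi(u))=\phi(w_j)$ for all $j$. Then (4) with $i=\phi(u)$ gives a $j$ with $a^j_{\phi(w_j)}=1$, so $(w_j,a^j)$ has been taken. □

### 5.2 Reading Labels from a Vertex Set

Let $\mathcal K$ be a family of subsets of $[R]$. Call $J\subseteq[R]$ a *generator* of $\mathcal K$ if $|J|\le s$ and every set $A$ with $J\subseteq A\subseteq[R]$ belongs to $\mathcal K$.

**Lemma 4.** *If $\mu_q(\mathcal K)\le\frac12$, then one can compute from $\mathcal K$ a set $L\subseteq[R]$ with $|L|\le M$ that meets every generator of $\mathcal K$.*

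**Proof.** The empty set is not a generator, since $\mu_q(\mathcal K)<1$. Greedily choose a maximal family $J_1,\dots,J_t$ of pairwise disjoint generators, and let $L$ be their union. By maximality, $L$ meets every generator.

For $A$ drawn from $\mu_q$, the events $J_k\subseteq A$ are independent. Each has probability at least $q^s$ and implies $A\in\mathcal K$. Thus $\frac12\le(1-q^s)^t\le\exp(-tq^s)$. This gives $t\le q^{-s}$ and $|L|\le M$. □

Now let $K\subseteq V$ be arbitrary. For $u\in U$ put
$$\mathcal K_u:=\{A\subseteq[R]\mid\text{all copies of }(u,A)\text{ lie in }K\}.$$
If $\mu_q(\mathcal K_u)\le\frac12$, let $L_u$ be the set given by Lemma 4. Otherwise let $L_u:=\emptyset$. Define
$$\mathrm{score}(K):=\frac1{|F|}\sum_{w\in W}\ \max_{h\in[R]}\ \big|\{e=uw\in F\mid h\in\pi_e(L_u)\}\big|.$$
Since $R$ is a constant, the score can be computed from $K$ in polynomial time.

**Lemma 5.** *In the NO case, every $K\subseteq V$ has $\mathrm{score}(K)\le\frac{\delta\theta}{4s}$.*

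**Proof.** Give each $w$ a label attaining the maximum in the definition of the score. Give each $u$ a uniformly random label from $L_u$, or any label if $L_u$ is empty. Every constraint counted in the score is satisfied with probability at least $1/M$. Hence $\mathrm{score}(K)/M\le\gamma$. □

**Lemma 6.** *In the YES case, every $(r-\epsilon,c)$-sparsening $K$ has $\mathrm{score}(K)\ge\frac{\delta\theta}{2s}$.*

**Proof.** By Lemma 3 and (3), we have $|K|\le cN$, and there is a hitting set $C\subseteq K$ with $|C|\le(1-5\delta)N$. The set $C$ is used only in the analysis.

Call an inner point *free* if at least $r$ of its copies lie outside $C$. At least $5\delta N$ copies of inner points lie outside $C$. At most $r2^R|W|\le\delta N$ of them belong to points that are not free. So the free points have total weight at least $4\delta$.

Let $f_w(a):=1$ if $(w,a)$ is free, and $f_w(a):=0$ otherwise. For a constraint $e=uw$, define $f_e(b):=f_w(a)$, where $a_{\pi_e(i)}=b_i$ for all $i$. Then
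$$\mathrm{Inf}^\rho_i(f_e)=\mathrm{Inf}^\rho_{\pi_e(i)}(f_w).\tag{5}$$
Let $f_u$ be the average of $f_e$ over the constraints $e$ at $u$. Expectations and influences of these functions refer to $\mu_p$. Call $u$ *good* if $\mathbb E(f_u)\ge\delta$ and $\mu_q(\mathcal K_u)\le\frac12$.

**Claim 1.** The good vertices have $\sigma$-measure at least $2\delta$.

*Proof of Claim 1.* All vertices of $W$ have the same degree. Therefore $\sum_u\sigma(u)\mathbb E(f_u)$ equals the weight of the free points, which is at least $4\delta$. As $f_u\le1$, the vertices with $\mathbb E(f_u)\ge\delta$ have measure at least $3\delta$.

Counting the copies of outer points in $K$ gives
$$\frac\delta q\sum_u\sigma(u)\mu_q(\mathcal K_u)\le\frac{|K|}N\le c,$$
so $\sum_u\sigma(u)\mu_q(\mathcal K_u)\le\frac\delta2$. By Markov's inequality, the vertices with $\mu_q(\mathcal K_u)>\frac12$ have measure at most $\delta$. Claim 1 follows.

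**Claim 2.** If $u$ is good, then $J_u:=\{i\mid\mathrm{Inf}^\rho_i(f_u)>\theta\}$ is a generator of $\mathcal K_u$.

*Proof of Claim 2.* Lemma 1(ii) gives $|J_u|\le s$. Let $A\supseteq J_u$, and let $g$ arise from $f_u$ by averaging over the coordinates in $A$. Then $\mathbb E(g)\ge\delta$, and $\mathrm{Inf}^\rho_i(g)\le\theta$ for all $i$ by Lemma 1(iii). By Theorem 2 there are strings $b^1,\dots,b^r$ such that $g(b^j)>0$ for all $j$, and in every coordinate at least one of them has a 1.

Since $g(b^j)>0$, we can change $b^j$ inside $A$ to obtain a string $\tilde b^j$ with $f_u(\tilde b^j)>0$. So there is a constraint $e_j=uw_j$ with $f_{e_j}(\tilde b^j)=1$. In other words, the point $(w_j,a^j)$ defined by $a^j_{\pi_{e_j}(i)}=\tilde b^j_i$ is free. The coordinates outside $A$ were not changed. Hence (4) holds, and $\big((u,A),(w_1,a^1),\dots,(w_r,a^r)\big)$ is admissible.

Each free point has $r$ copies outside $C$. We can therefore choose pairwise distinct copies of $(w_1,a^1),\dots,(w_r,a^r)$ outside $C$. Together with any copy of $(u,A)$ they form an edge, and $C$ meets this edge. So every copy of $(u,A)$ lies in $C\subseteq K$, that is, $A\in\mathcal K_u$. Claim 2 follows.

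For $w\in W$ put $L_w:=\{h\mid\mathrm{Inf}^\rho_h(f_w)\ge\theta/2\}$. By Lemma 1(ii), $|L_w|\le2s$.

Let $u$ be good. By Claim 2 and Lemma 4 there is a label $i\in L_u\cap J_u$. By convexity and (5), the average of $\mathrm{Inf}^\rho_{\pi_e(i)}(f_w)$ over the constraints $e=uw$ at $u$ exceeds $\theta$. Influences are at most 1, so $\pi_e(i)\in L_w$ for at least a $\theta/2$ fraction of these constraints.

By Claim 1, at least $\delta\theta|F|$ constraints $e=uw$ therefore satisfy $\pi_e(L_u)\cap L_w\ne\emptyset$. For each $w$ incident to such constraints, some label $h\in L_w$ lies in $\pi_e(L_u)$ for at least a $\frac1{2s}$ fraction of them. Summing over $w$ gives $\mathrm{score}(K)\ge\frac{\delta\theta}{2s}$. □

**Proof of Theorem 5.** Given the unique game, build $\mathcal H$ and run the assumed algorithm. Accept if some set in its list has score at least $\frac{\delta\theta}{2s}$. By Lemma 6 we accept in the YES case whenever the algorithm succeeds. By Lemma 5 we never accept in the NO case. Both assertions now follow from Theorem 1. □

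### 5.3 Optimality of LP Sparsening

**Corollary 2.** *Assume the UGC and $\mathcal P\ne\mathcal{NP}$, and let $l\ge2$ and $\alpha,c\ge1$ be constants. An $(\alpha,c)$-sparsening can be computed in polynomial time for all hypergraphs with edges of size at most $l$ if and only if $\alpha\ge l-1$ and $c\ge l$.*

**Proof.** Sufficiency is Theorem 3. An $(\alpha,c)$-sparsening is itself a $c$-approximate hitting set, so $c\ge l$ is necessary by [13]. The condition $\alpha\ge l-1$ is vacuous for $l=2$ and is necessary for $l\ge3$ by Theorem 5. □

The same factor is the price of passing to a quasi-regularisable hypergraph by deleting vertices.

**Corollary 3.** *Assume the UGC and $\mathcal P\ne\mathcal{NP}$, and let $l\ge2$ and $\alpha\ge1$ be constants. A hitting set $K$ such that $\mathcal H_K$ is quasi-regularisable and $\mathrm{Opt}(K)\le\alpha\cdot\mathrm{Opt}$ can be computed in polynomial time, for all hypergraphs with edges of size at most $l$, if and only if $\alpha\ge l-1$.*

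**Proof.** Sufficiency is Theorem 3. Conversely, suppose that multiplicities $k_E$ give every vertex of $\mathcal H_K$ the degree $d>0$. Then $d|K|\le l\sum_Ek_E$, while every hitting set $C\subseteq K$ satisfies $d|C|\ge\sum_Ek_E$. Hence $|K|\le l\cdot\mathrm{Opt}(K)$, so $K$ is an $(\alpha,l\alpha)$-sparsening. Corollary 2 gives $\alpha\ge l-1$. □

**Remark 2.** For graphs, a linear number of vertices can be kept without any loss. Under the assumptions of Corollary 2, this fails for every $l\ge3$, however large the constant $c$ is. The lower bound concerns rules that select a subset of the original vertices. It does not apply to kernels that re-encode the instance, such as that of [20].

## 6 Further Work

Theorem 5 treats constant $c$, and it would be interesting to know the best loss when $\mathrm{Opt}^{1+\eta}$ vertices may be kept. A second question concerns uniformity. The trace in Theorem 3 is quasi-regularisable but need not be uniform, and the hypergraph in Corollary 1 is uniform but need not be quasi-regularisable. The iterated rule of [8] achieves both properties with loss $l-1+\frac1l$. We do not know whether both can be achieved with loss $l-1$.

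## References

1. Abu-Khzam, F.N.: A kernelization algorithm for $d$-Hitting Set. J. Comput. Syst. Sci. 76(7), 524–531 (2010)
2. Bansal, N., Khot, S.: Optimal long code test with one free bit. In: Proc. 50th FOCS, pp. 453–462 (2009)
3. Berge, C.: Hypergraphs: Combinatorics of Finite Sets. North-Holland (1989)
4. Cai, X.: Linear kernelizations for restricted 3-Hitting Set problems. arXiv:0809.0257 (2008)
5. Dell, H., van Melkebeek, D.: Satisfiability allows no nontrivial sparsification unless the polynomial-time hierarchy collapses. J. ACM 61(4) (2014)
6. El Ouali, M., Fohlin, H., Srivastav, A.: A randomised approximation algorithm for the hitting set problem. In: WALCOM 2013. LNCS, vol. 7748, pp. 101–113 (2013)
7. Feige, U., Langberg, M., Nissim, K.: On the hardness of approximating NP witnesses. In: Proc. APPROX (2000)
8. Fomin, F.V., Le, T.-N., Lokshtanov, D., Saurabh, S., Thomassé, S., Zehavi, M.: Lossy kernelization for (implicit) hitting set problems. In: Proc. ESA (2023). arXiv:2308.05974
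9. Füredi, Z.: Matchings and covers in hypergraphs. Graphs and Combinatorics 4(1), 115–206 (1988)
10. Jansen, B.M.P., Verhaegh, R.F.A.: Search-space reduction via essential vertices revisited: Vertex multicut and cograph deletion. In: Proc. SWAT, Article 28 (2024)
11. Khot, S.: On the power of unique 2-prover 1-round games. In: Proc. 34th STOC, pp. 767–775 (2002)
12. Khot, S., Kindler, G., Mossel, E., O'Donnell, R.: Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? SIAM J. Comput. 37(1), 319–357 (2007)
13. Khot, S., Regev, O.: Vertex cover might be hard to approximate to within $2-\epsilon$. J. Comput. Syst. Sci. 74(3), 335–349 (2008)
14. Krivelevich, M.: Approximate set covering in uniform hypergraphs. J. Algorithms 25(1), 118–143 (1997)
15. Kumar, A., Manokaran, R., Tulsiani, M., Vishnoi, N.K.: On LP-based approximability for strict CSPs. In: Proc. 22nd SODA (2011)
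16. Lokshtanov, D., Panolan, F., Ramanujan, M.S., Saurabh, S.: Lossy kernelization. In: Proc. 49th STOC (2017). arXiv:1604.04111
17. Mossel, E.: Gaussian bounds for noise correlation of functions. Geom. Funct. Anal. 19(6), 1713–1756 (2010). arXiv:math/0703683
18. Nemhauser, G.L., Trotter, L.E.: Vertex packings: Structural properties and algorithms. Math. Programming 8, 232–248 (1975)
19. OpenAI: The Unique Games Theorem. Preprint, github.com/openai/math (September 2026)
20. Sheng, Z., Xiao, M.: A near-linear element-kernel for $d$-Hitting Set. arXiv:2609.06512 (2026)
21. Svensson, O.: Hardness of vertex deletion and project scheduling. Theory of Computing 9, 759–781 (2013). arXiv:1206.3408
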